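# A Short Proof that Large-Sample Learning of Bayesian Networks is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chickering, Meek and Heckerman proved that it is NP-hard to find the Bayesian network with the fewest parameters that represents a given discrete distribution. Their theorem allows the learner independence, inference and information oracles, and it holds under any bound $k \geq 3$ on the number of parents. We give an elementary proof of all of these statements. The proof uses a strictly positive distribution whose marginals have a closed form, and it compares networks by counting colliders. It needs no hidden variables, d-separation or theory of equivalent networks. It also covers the case $k = 2$, which those authors left open.

## 1 INTRODUCTION

Learning the structure of a Bayesian network is known to be hard in several senses. Chickering (1996) proves hardness for a Bayesian score on a small sample, and Dasgupta (1999) and Meek (2001) prove it for polytrees and paths. Chickering, Meek and Heckerman (2003) treat the large-sample limit. In that limit, a consistent scoring criterion chooses a model with the fewest parameters among those that can represent the generative distribution. They show that finding such a model is NP-hard, even with the help of three oracles and even when each node is limited to $k \geq 3$ parents.

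Their reduction starts from a feedback arc set problem and replaces each arc by seven observed variables and one hidden variable. Its analysis rests on two substantial theorems. The first is an explicit construction of a distribution that is perfect with respect to a given DAG, which is proved in the appendices of the journal version (Chickering, Heckerman and Meek, 2004). The second is Chickering's (2002) characterization of model inclusion by edge additions and covered edge reversals. The later treatments that we know rely on the same argument: Claassen, Mooij and Heskes (2013) give an exposition of it, and Bhattacharyya, Choo, Gayen and Myrisiotis (2024) use the result as a black box.

In this paper, we give a proof that uses neither theorem. We build a distribution in which dependence is confined to a list of pairs and triples of variables, and does not travel along paths. A DAG represents this distribution exactly when each listed set has a member whose parents include the other members. The pairs force the DAG to contain, in some orientation, a subdivided copy of the input graph. Each cycle of that graph then forces a collider, and each such collider has the same cost. The argument also shows hardness for $k = 2$. Chickering et al. (2003) conjectured this case, and we know of no earlier proof of it.

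Several ingredients come from earlier work. From Chickering (1996) and Chickering et al. (2003) we take the source problem, the plan of giving each arc a cheap and an expensive configuration, and the treatment of oracles by simulation. Subdivided arcs appear in Ordyniak and Szeider's (2010) version of Chickering's reduction, in which the local scores are supplied as input. The sets that we count are those recorded by the *characteristic imset* of Hemmecke, Lindner and Studený (2010), who used it to shorten other complexity proofs. Our distribution is assembled from noisy parities, which are a standard source of examples of distributions that are not perfect.

## 2 BACKGROUND

Upper-case letters denote variables, lower-case letters denote their values, and bold letters denote sets of either. We write $X \perp\!\!\!\perp Y \mid \mathbf{Z}$ for conditional independence, and $\mathbf{Pa}_X$ for the set of parents of $X$ in a directed acyclic graph (DAG).

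A *parametric Bayesian network* over $\mathbf{X}$ consists of a DAG $\mathcal{G}$ with node set $\mathbf{X}$ and a full conditional probability table $q_X(x \mid \mathbf{pa}_X)$ for each node. Its distribution is the product of the tables. The DAG $\mathcal{G}$ *includes* a distribution $p$ if some choice of tables has product $p$. If each variable $X$ has $r_X$ states, then $\mathcal{G}$ *supports* $\sum_X (r_X - 1)\prod_{Y \in \mathbf{Pa}_X} r_Y$ parameters.

We call $X \in \mathbf{S}$ the *head* of the set $\mathbf{S}$ in $\mathcal{G}$ if every other member of $\mathbf{S}$ is a parent of $X$. Because $\mathcal{G}$ is acyclic, a set has at most one head. A pair has a head exactly when its members are adjacent. We call a triple that has a head a *collider*, whether or not the two parents are adjacent.

Hemmecke et al. (2010) show that every decomposable, score-equivalent criterion is an affine function of the indicators of which sets have heads. We need only the following simple instance of that idea.

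**Lemma 1** *A DAG with $n$ eight-state nodes, $m$ edges and $c$ colliders supports at least $7n + 49m + 343c$ parameters. Equality holds if no node has more than two parents.*

**Proof:** A node with $j$ parents is the head of $j$ edges and $\binom{j}{2}$ colliders. It contributes $7(1+7)^j \geq 7 + 49j + 343\binom{j}{2}$ parameters, with equality when $j \leq 2$. Sum over the nodes. □

Chickering et al. (2003) formalize large-sample learning as the following decision problem.

**LEARN**
INSTANCE: Discrete variables $\mathbf{X}$, a distribution $p(\mathbf{X})$, and an integer $d$.
QUESTION: Is $p$ included by some DAG over $\mathbf{X}$ that supports at most $d$ parameters?

As in their work, the number of states per variable is bounded by a constant, and $p$ is presented by a parametric Bayesian network. They allow that network to have hidden variables; ours will have none. An algorithm that finds an optimal DAG decides LEARN by counting the parameters of its output, so hardness of LEARN carries over to the search problem.

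A *feedback arc set* of a directed graph is a set of arcs that meets every directed cycle. The only outside result that our proof uses is the NP-completeness of the following problem (Gavril, 1977; see Garey and Johnson, 1979, problem GT8).

**DEGREE-BOUNDED FEEDBACK ARC SET (DBFAS)**
INSTANCE: A directed graph $\mathcal{D} = (\mathbf{V}, \mathbf{A})$ in which the in-degree and out-degree of each vertex sum to at most three, and an integer $k_D$.
QUESTION: Does $\mathcal{D}$ have a feedback arc set with at most $k_D$ arcs?

## 3 MAIN RESULTS

Section 3.1 describes the reduction, and Section 3.2 proves that it is correct. Section 3.3 adds the oracles and the bound on the number of parents.

A vertex of $\mathcal{D}$ with three incoming arcs has no outgoing arc, so it lies on no cycle and can be deleted. We therefore assume that every vertex has at most two incoming arcs. Let $t$ be the number of vertices that have exactly two.

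### 3.1 A REDUCTION FROM DBFAS TO LEARN

Form a directed graph $\mathcal{H}$ from $\mathcal{D}$ by replacing each arc $e = (U \to V)$ with the path in Figure 1a, where $B_e$ and $C_e$ are new nodes. The variables $\mathbf{X}$ are the $n = |\mathbf{V}| + 2|\mathbf{A}|$ nodes of $\mathcal{H}$. For $\mathbf{F} \subseteq \mathbf{A}$, let $\mathcal{H}_{\mathbf{F}}$ be the graph that uses Figure 1b for the arcs in $\mathbf{F}$ and Figure 1a for the others.

$$\text{(a)}\quad U \to B_e \to C_e \to V \qquad\qquad\qquad \text{(b)}\quad U \to B_e \leftarrow C_e \to V$$

Figure 1: The two configurations of an arc $e = (U \to V)$.

We call the following sets of variables *required*:

1. the pair of endpoints of each of the $3|\mathbf{A}|$ edges of $\mathcal{H}$;
2. the triple $\{C_e, C_{e'}, V\}$ for each of the $t$ vertices $V$ with two incoming arcs $e$ and $e'$.

Every required set has a head in every $\mathcal{H}_{\mathbf{F}}$, because the edges $C_e \to V$ are never reversed.

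A variable belongs to at most three required pairs and at most one required triple. For each variable separately, give the required sets that contain it distinct labels from $\{1,2,3,4\}$. Each variable has the eight states $\pm1, \pm2, \pm3, \pm4$. A variable in state $\pm i$ *selects* the set that it labels $i$, if there is one.

For each required set $\mathbf{S}$, define a function of the variables in $\mathbf{S}$ by

$$f_{\mathbf{S}} = \begin{cases} 1 + \frac12 \prod_{X \in \mathbf{S}} \operatorname{sign}(x) & \text{if every member of } \mathbf{S} \text{ selects } \mathbf{S}, \\ 1 & \text{otherwise.} \end{cases}$$

The distribution and the parameter bound in the instance of LEARN are

$$p(\mathbf{x}) = 8^{-n} \prod_{\mathbf{S}} f_{\mathbf{S}}, \qquad\qquad d = 7n + 49 \cdot 3|\mathbf{A}| + 343\,(t + k_D). \tag{1}$$

Here and below, $\mathbf{S}$ ranges over required sets only.

One identity drives the analysis. Let $\mathcal{C}$ be any collection of required sets that all contain $X$, and fix the values of the variables other than $X$. Then

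$$\sum_{x} \prod_{\mathbf{S} \in \mathcal{C}} f_{\mathbf{S}} = 8. \tag{2}$$

To see this, consider the states $+i$ and $-i$ together. In these states every factor equals 1, except possibly the factor for the set that $X$ labels $i$. That factor either equals 1 in both states or takes the values $\frac12$ and $\frac32$. Each of the four pairs of states therefore contributes 2.

**Lemma 2** *If every required set has a head in the DAG $\mathcal{G}$, then $\mathcal{G}$ includes $p$.*

**Proof:** Let $q_X$ be $\frac18$ times the product of the factors $f_{\mathbf{S}}$ for which $X$ is the head of $\mathbf{S}$. This function is positive and depends only on $X$ and its parents. By Equation 2 it sums to one over $x$, so it is a conditional probability table. Each required set has exactly one head, and hence $\prod_X q_X = p$. □

The graph $\mathcal{H}_{\mathbf{A}}$ is acyclic: list the $C$ nodes first, then $\mathbf{V}$, then the $B$ nodes. The proof of Lemma 2 therefore shows that $p$ is a strictly positive probability distribution, and presents it as a parametric Bayesian network with structure $\mathcal{H}_{\mathbf{A}}$. Each node of this network has at most two parents, and each table entry is $\frac1{16}$, $\frac18$ or $\frac3{16}$. The reduction thus runs in polynomial time.

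### 3.2 REDUCTION PROOFS

We first compute the marginals and independencies of $p$, and deduce the converse of Lemma 2. The two directions of the reduction then follow by counting.

**Lemma 3** *For every $\mathbf{Z} \subseteq \mathbf{X}$,*

$$p(\mathbf{z}) = 8^{-|\mathbf{Z}|} \prod_{\mathbf{S} \subseteq \mathbf{Z}} f_{\mathbf{S}}. \tag{3}$$

*For distinct $X, Y \notin \mathbf{Z}$, we have $X \perp\!\!\!\perp Y \mid \mathbf{Z}$ if and only if no required set $\mathbf{S}$ satisfies $\{X,Y\} \subseteq \mathbf{S} \subseteq \{X,Y\} \cup \mathbf{Z}$.*

**Proof:** Starting from Equation 1, sum out the variables outside $\mathbf{Z}$ one at a time. By Equation 2, each step replaces the remaining factors that involve the summed variable by the constant 8. This gives Equation 3. Applying it four times, we obtain

$$\frac{p(x,y,\mathbf{z})\,p(\mathbf{z})}{p(x,\mathbf{z})\,p(y,\mathbf{z})} = \prod_{\{X,Y\} \subseteq \mathbf{S} \subseteq \{X,Y\} \cup \mathbf{Z}} f_{\mathbf{S}}.$$

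Independence means that this ratio is identically 1, which is the case if the product is empty. Otherwise, choose a set $\mathbf{S}$ that occurs in the product, and let all of its members select it with positive sign. Then $f_{\mathbf{S}} = \frac32$. Every other set in the product contains $X$ but is not selected by $X$, so its factor is 1. The ratio is then $\frac32$. □

**Lemma 4** *If the DAG $\mathcal{G}$ includes $p$, then every required set has a head in $\mathcal{G}$.*

**Proof:** Let $X$ be the last member of a required set $\mathbf{S}$ in a topological order of $\mathcal{G}$. Suppose that another member $Y$ is not a parent of $X$, and let $\mathbf{Z}$ consist of all variables other than $Y$ that precede $X$. The distribution of $X$ given all of its predecessors is the table $q_X(x \mid \mathbf{pa}_X)$, which does not involve $y$. Hence $X \perp\!\!\!\perp Y \mid \mathbf{Z}$. This contradicts Lemma 3, because $\{X,Y\} \subseteq \mathbf{S} \subseteq \{X,Y\} \cup \mathbf{Z}$. □

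**Theorem 5** *If $\mathcal{D}$ has a feedback arc set $\mathbf{F}$ with $|\mathbf{F}| \leq k_D$, then the instance of LEARN has a solution in which no node has more than two parents.*

**Proof:** We show that $\mathcal{H}_{\mathbf{F}}$ is such a solution. A directed cycle of $\mathcal{H}_{\mathbf{F}}$ that uses one edge of the path for an arc $e$ must use all three, because $B_e$ and $C_e$ have no other neighbors. This is impossible when $e \in \mathbf{F}$. Any such cycle would therefore come from a directed cycle of $\mathcal{D}$ that avoids $\mathbf{F}$, and there is none.

Thus $\mathcal{H}_{\mathbf{F}}$ is a DAG, and it includes $p$ by Lemma 2. It has $3|\mathbf{A}|$ edges, and no node has more than two parents. Its colliders are the $t$ required triples and one triple with head $B_e$ for each $e \in \mathbf{F}$. By Lemma 1 it supports at most $d$ parameters. □

**Theorem 6** *If the instance of LEARN has a solution $\mathcal{G}$, then $\mathcal{D}$ has a feedback arc set $\mathbf{F}$ with $|\mathbf{F}| \leq k_D$.*

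**Proof:** By Lemma 4, nodes that are adjacent in $\mathcal{H}$ are adjacent in $\mathcal{G}$, and the $t$ required triples are colliders of $\mathcal{G}$. In particular, $\mathcal{G}$ has at least $3|\mathbf{A}|$ edges. By Lemma 1 and the choice of $d$, it has at most $t + k_D$ colliders. No required triple contains a $B$ node, so at most $k_D$ colliders contain one.

Let $\mathbf{F}$ be the set of arcs $e$ such that $B_e$ is the only $B$ node in some collider of $\mathcal{G}$. Then $|\mathbf{F}| \leq k_D$.

Consider any directed cycle of $\mathcal{D}$ and the corresponding cycle of $\mathcal{H}$. Take the node of the latter cycle that comes last in a topological order of $\mathcal{G}$. Its two neighbors on the cycle are adjacent to it in $\mathcal{G}$ and precede it, so both are its parents. These three consecutive nodes therefore form a collider. Every third node on the cycle is a $B$ node, so this collider contains exactly one, say $B_e$. The arc $e$ lies on the given cycle and belongs to $\mathbf{F}$. □

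**Theorem 7** *LEARN is NP-hard.*

**Proof:** The reduction from DBFAS takes polynomial time, and Theorems 5 and 6 show that it preserves the answer. □

### 3.3 EXTENSIONS

The same instances give both extensions of Chickering et al. (2003). We begin with their three oracles.

**Definition 8 (Oracles)** *Fix a constant $\ell$. Each of the following oracles answers a query about $p$ in constant time.*

1. *An* independence oracle *decides whether $X \perp\!\!\!\perp Y \mid \mathbf{Z}$, for $\mathbf{Z}$ of any size.*
2. *A* constrained inference oracle *returns $p(\mathbf{z})$, for $|\mathbf{Z}| \leq \ell$.*
3. *A* constrained information oracle *returns, for $|\mathbf{Z}| \leq \ell$, the conditional mutual information*

$$\sum_{x,y,\mathbf{z}} p(x,y,\mathbf{z}) \log \frac{p(x,y,\mathbf{z})\,p(\mathbf{z})}{p(x,\mathbf{z})\,p(y,\mathbf{z})}.$$

**Theorem 9** *LEARN remains NP-hard when the learning algorithm may use any or all of the three oracles.*

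**Proof:** It suffices to answer each query about our instances in polynomial time. By Lemma 3, an independence query is answered by scanning the required sets. (In the degenerate cases, independence holds if $X$ or $Y$ is in $\mathbf{Z}$, and it fails by positivity if $X = Y \notin \mathbf{Z}$.) An inference query is answered by Equation 3. An information query is a sum of a constant number of terms, and Equation 3 gives every probability that appears in them. □

**Theorem 10** *For every $k \geq 2$, Theorems 7 and 9 remain true when solutions may have at most $k$ parents per node.*

**Proof:** The solution built in Theorem 5 has at most two parents per node, and Theorem 6 applies to every solution. The oracles are unchanged. □

## 4 CONCLUSION

We have proved the hardness theorem of Chickering et al. (2003) and both of its extensions (their Theorems 10, 14 and 15) from one summation identity and a count of colliders. The proof also lowers the parent bound from three to two. Moreover, the problem is hard even when the input is a strictly positive, fully observed Bayesian network with at most two parents per node.

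The journal version (Chickering et al., 2004) states a further refinement: the generative distribution may be taken to be perfect with respect to a DAG that contains hidden variables. Our proof does not give that refinement. For an arc $e = (U \to V)$ with $U \neq V$, the variables $U$ and $C_e$ are independent both marginally and given $B_e$, although each depends on $B_e$. This violates the weak transitivity of d-separation (Pearl, 1988), and it is what allows a single edge reversal to break a cycle. We do not know whether the two-parent problem stays hard for distributions that are perfect in this sense.
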